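\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\cH}{\mathcal H}
\newcommand{\Uad}{\mathcal U_{\mathrm{ad}}}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}

\title[Galerkin approximations for the control of a harvested population]
{Galerkin approximations for the optimal control of a harvested population:
A short proof in dimensions up to four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Galerkin approximation theorem of Chekroun and Liu for the optimal control of a Kolmogorov-Petrovsky-Piskunov equation with harvesting is revisited. In dimension $d\le4$, and for any nonnegative $L^2$ initial datum, a single energy estimate in a negative norm shows that the Galerkin solutions exist once enough modes are kept, and converge uniformly in time and in the control. An error estimate for the optimal controls follows from the parallelogram law. Its right-hand side tends to zero if the optimal control is unique, and along subsequences otherwise. If in addition the cost grows quadratically near the unique optimal control, the estimate involves only the energy of the discarded modes. Two counterexamples show that the original statement is false without restrictions. The optimal control need not be unique, and in every dimension $d\ge5$ the Galerkin solutions may fail to converge for a strictly positive $L^2$ datum, which can be taken continuous if $d\ge8$.
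\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A population harvested at a fixed rate collapses once this rate exceeds what its habitat can sustain. For diffusive logistic models in heterogeneous environments, the critical rate was estimated by Roques and Chekroun \cite{RC07}. Chekroun and Liu \cite{CL20} then asked how to rescue a collapsing population by releasing individuals taken from a reserve. They cast this question as an optimal control problem for the {\bf Kolmogorov-Petrovsky-Piskunov harvesting (KPPH)} equation, and computed controls from the projection of this equation onto its leading eigenmodes.

Their main theorem, \cite[Theorem 3.1]{CL20}, justifies this reduction. It asserts that the Galerkin solutions converge uniformly over the admissible controls, and it bounds the distance between the optimal controls of the full and reduced problems. The proof goes through the general theory of \cite{CKL17}, which rests on the Trotter-Kato theorem and on a series of uniform estimates for the residual terms. It also uses an auxiliary Galerkin system with a modified nonlinearity. We know of no other proof.

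In this article we give a direct argument, which uses no result from \cite{CL20,CKL17}. Let $A$ be the linear part of the equation, shifted so as to be positive, and let $\theta$ be the error on the retained modes. We test the equation for $\theta$ with $A^{-1}\theta$. The resulting inequality bounds the mean-square error by the energy of the discarded modes, which is what the control problem requires. Multiplied by the largest retained eigenvalue, \emph{the same inequality} rules out blow-up and gives convergence uniformly in time. No sign or pointwise information on the Galerkin solutions is needed.

The statement in \cite{CL20} allows any dimension $d$ and speaks of ``the'' optimal control. It cannot be proved without qualification: we show in Sec.~\ref{Sec_examples} that it fails in every dimension $d\ge5$, and that there may be several optimal controls even when $d=1$. For $d\le4$ and a unique optimal control, Theorem~\ref{Thm_main} below gives all the displayed assertions of \cite[Theorem 3.1]{CL20}, with explicit error terms. The finer error terms of \cite[Theorem A.1]{CL20} are recovered under the growth condition assumed in that theorem. Section~\ref{Sec_compare} makes the comparison precise.

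The individual tools are classical. Splitting the error into retained and discarded modes is the usual approach to spectral Galerkin schemes \cite{Rau80,Hey82}. Negative-norm estimates are standard for parabolic problems \cite{Tho06}; for semilinear equations with rough data or without growth conditions, see the finite element results of \cite{CH02,MV17}. Continuation arguments that transfer existence between exact and approximate solutions appear in \cite{MP04,CCRT07}. Weak compactness and quadratic growth are the customary means of comparing discrete and continuous optimal controls \cite{ACT02,NV12}. Our contribution is the way these tools are combined, together with the counterexamples.

The control problem is recalled in Sec.~\ref{Sec_problem}, and the theorem is stated in Sec.~\ref{Sec_Galerkin}. Its whole proof consists of the lemma of Appendix~\ref{App_A} and the four steps of Appendix~\ref{App_B}, and is independent of Sec.~\ref{Sec_examples}.

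\section{Optimal control of the KPPH equation}\label{Sec_problem}

\subsection{The controlled model}
Let $\Omega\subset\R^d$ be a smooth, bounded, connected domain. We place the origin of time at the instant $\tau$ when the control starts, so that our $T$ is the $T-\tau$ of \cite{CL20}. The population density solves
\begin{equation}\label{Eq_KPPH}
\begin{cases}
\partial_ty=D\nabla^2y+\mu(x)y-\nu(x)y^2-\delta\rho_\epsilon(y)+u&\text{in }Q=(0,T)\times\Omega,\\
\partial y/\partial\boldsymbol n=0&\text{on }(0,T)\times\partial\Omega,\\
y(0)=y_0 .
\end{cases}
\end{equation}
Here $D,\epsilon>0$, $\delta\ge0$, and $\mu,\nu\in L^\infty(\Omega)$ with $\nu\ge0$. The harvesting function $\rho_\epsilon\in C^1(\R)$ is nondecreasing, vanishes on $(-\infty,0]$, and equals $1$ on $[\epsilon,\infty)$. In particular it is Lipschitz.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\cH=L^2(\Omega)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. For $0\le y_0\in\cH$ and $0\le u\in L^2(Q)$, we denote by $y(u)=y(\cdot\,;u)$ the nonnegative weak solution of \eqref{Eq_KPPH} in
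\[
X=C([0,T];\cH)\cap L^2(0,T;H^1(\Omega)).
\]
Its existence and uniqueness are standard; see Step 1 of Appendix~\ref{App_B}.

\subsection{The optimal control problem}\label{Sec_OCP}
Let $\Lambda_1,\dots,\Lambda_K$ be disjoint subdomains of $\Omega$, let $\varphi_j=|\Lambda_j|^{-1/2}\chi_{\Lambda_j}$, and let $C_1,\dots,C_K>0$. The admissible set
\[
\Uad=\Big\{\sum_{j=1}^K\Gamma_j(t)\varphi_j(x)\;:\;\Gamma_j\in L^2(0,T),\ 0\le\Gamma_j\le C_j\text{ a.e.}\Big\}
\]
is closed, bounded and convex in $L^2(Q)$, hence weakly sequentially compact. Given a target $p\in\cH$ and $\kappa>0$, the problem is
\begin{equation}\label{P}\tag{$\mathcal P$}
\min_{u\in\Uad}J(u),\qquad J(u)=\frac12\|y(u)-p\|_Q^2+\frac\kappa2\|u\|_Q^2 .
\end{equation}

Let $\lambda_1\le\lambda_2\le\cdots$ be the Neumann eigenvalues of $-D\nabla^2-\mu$, with orthonormal eigenfunctions $e_j$ and $e_1>0$. Put
\[
\underline\phi=\frac{\min e_1}{\max e_1},\qquad
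\delta_1=\frac{\lambda_1^2\,\underline\phi}{(1+\underline\phi)^2\sup\nu},\qquad
\delta_2=\frac{\lambda_1^2}{4\inf\nu}.
\]
In \cite{CL20} the data are specialized as follows. One has $\mu=m\chi_\Lambda$ with $m>0$ and $\Lambda=\bigcup_j\Lambda_j$, and $\delta>\delta_2$. The target is a steady state $p\ge\epsilon/\underline\phi$ for a harvesting intensity $\delta'\le\delta_1$. The horizon $T$ is the extinction time, that is, the first time at which $\max y(t;0)=\epsilon/\underline\phi$. We call this the {\bf rescue setting}. Our proof does not use these choices, and our counterexamples are compatible with them.

\section{Galerkin approximations of the optimal control problem}\label{Sec_Galerkin}

\subsection{Convergence and error estimates}
Let $\Pi_N$ be the orthogonal projector onto $\cH_N=\operatorname{span}\{e_1,\dots,e_N\}$, and let $\Pi_N^\perp=\mathrm{Id}-\Pi_N$. The Galerkin solution $y_N(u)$ is the maximal solution in $\cH_N$ of
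\begin{equation}\label{Eq_Gal}
y_N'=(D\nabla^2+\mu)y_N+\Pi_N\big(-\nu y_N^2-\delta\rho_\epsilon(y_N)+u\big),\qquad y_N(0)=\Pi_Ny_0,
\end{equation}
and the reduced problem is
\begin{equation}\label{PN}\tag{$\mathcal P_N$}
\min_{u\in\Uad}J_N(u),\qquad J_N(u)=\frac12\|y_N(u)-p\|_Q^2+\frac\kappa2\|u\|_Q^2 .
\end{equation}
We set $J_N(u)=\infty$ if $y_N(u)$ does not exist on $[0,T]$. Replacing $p$ by $\Pi_Np$, as in \cite{CL20}, changes $J_N$ by a constant and leaves its minimizers unchanged.

Given optimal controls $u^1=u^*$ of \eqref{P} and $u^2=u_N^*$ of \eqref{PN}, we define, for $j=1,2$,
\begin{equation}\label{Eq_eps}
\varepsilon_N^j(t,u^*,u_N^*)=\big\|\Pi_N^\perp y(t;u^j)\big\|^2
+\big\|y(t;u^j)-y\big(t;\tfrac12(u^1+u^2)\big)\big\|^2 .
\end{equation}

\begin{thm}\label{Thm_main}
Let $d\le4$ and $0\le y_0\in L^2(\Omega)$. Then \eqref{P} has an optimal control. There is $N_0$ such that, for $N\ge N_0$, the solution $y_N(u)$ exists on $[0,T]$ for all $u\in\Uad$, and \eqref{PN} has an optimal control.

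\smallskip
{\bf Convergence of the controlled solutions.} We have
\begin{equation}\label{Eq_conv}
\lim_{N\to\infty}\ \sup_{u\in\Uad}\ \sup_{t\in[0,T]}\|y_N(t;u)-y(t;u)\|=0 .
\end{equation}

{\bf Error estimates for the optimal controls.} There is $C>0$ such that, for all $N\ge N_0$ and all optimal controls $u^*$ of \eqref{P} and $u_N^*$ of \eqref{PN},
\begin{equation}\label{Eq_est}
\|u^*-u_N^*\|_Q^2\le C\big[\sqrt T+T\big]\sum_{j=1}^2
\Big(\int_0^T\varepsilon_N^j(t,u^*,u_N^*)\dd t\Big)^{1/2}.
\end{equation}
Moreover, the following hold for any choice of the $u_N^*$.
\begin{itemize}
\item[$(i)$] If $u^*$ is the only optimal control of \eqref{P}, then
\begin{equation}\label{Eq_eps0}
\sup_{t\in[0,T]}\varepsilon_N^j(t,u^*,u_N^*)\xrightarrow{N\to\infty}0,\qquad j=1,2.
\end{equation}
In general, every subsequence has a further subsequence along which \eqref{Eq_eps0} holds for some optimal control $u^*$.
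\item[$(ii)$] Suppose that, for some $\sigma>0$ and some neighborhood $\mathcal W$ of $u^*$ in $\Uad$,
\begin{equation}\label{Eq_growth}
\sigma\|v-u^*\|_Q^2\le J(v)-J(u^*),\qquad v\in\mathcal W.
\end{equation}
Then, whenever $u_N^*\in\mathcal W$, the estimate \eqref{Eq_est} holds with $\varepsilon_N^j$ replaced by $\|\Pi_N^\perp y(t;u^j)\|^2$, and with $C$ depending also on $\sigma$. If $u^*$ is unique, then $u_N^*\in\mathcal W$ for all large $N$.
\end{itemize}
\end{thm}

The theorem is proved in Appendix~\ref{App_B}, from the estimate of Appendix~\ref{App_A}.

\begin{rem}
Suppose that $u^*$ is unique, and fix a minimizer $u_N^*$ for every $N$ at which \eqref{PN} attains a finite minimum. After enlarging $C$, both forms of \eqref{Eq_est} extend to the finitely many $N$ left out above. This is clear when the right-hand side is positive. When it vanishes, $y(u^*)$ and $y(u_N^*)$ take values in $\cH_N$ and thus solve \eqref{Eq_Gal}. Then $J(u_N^*)=J_N(u_N^*)\le J_N(u^*)=J(u^*)$, so that $u_N^*=u^*$.
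\end{rem}

\subsection{Relation to the result of Chekroun and Liu}\label{Sec_compare}
The three displayed assertions of \cite[Theorem 3.1]{CL20}, stated there for strictly positive $y_0$, are \eqref{Eq_conv}, \eqref{Eq_est} and \eqref{Eq_eps0}. The last two force $u_N^*\to u^*$, so they can hold for at most one optimal control. The uniqueness assumption in $(i)$ is therefore necessary if $u^*$ is to be arbitrary.

For the expression of $\varepsilon_N^j$, the text of \cite{CL20} refers to its Theorem A.1. That expression is the one in $(ii)$, up to a constant factor, and that theorem assumes both \eqref{Eq_growth} and $u_N^*\in\mathcal W$. For the KPPH equation, \cite{CL20} refers the first assumption to an adaptation of \cite[Theorem 5.3]{CHW17}, which is not carried out, and does not check the second. By Proposition~\ref{Prop_two} below, they cannot both hold in general. We do not decide whether uniqueness alone implies the finer estimate in $(ii)$. It is the second term in \eqref{Eq_eps} that lets us obtain \eqref{Eq_est} and \eqref{Eq_eps0} without any growth condition.

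The dimension plays no role in \cite[Appendix B]{CL20} because of two steps that are not valid. The map $y\mapsto y^2$ is treated there as locally Lipschitz from $L^2(\Omega)$ to itself, and positivity of the Galerkin solutions is inferred from their convergence in $L^2(\Omega)$. Neither step is used here.

\section{Necessity of the assumptions: Two counterexamples}\label{Sec_examples}

The initial data below are strictly positive, as \cite[Theorem 3.1]{CL20} requires. We do not claim that they lie on the particular uncontrolled trajectory from which \cite{CL20} takes $y_0$ in its application.

\subsection{The optimal control need not be unique}
Nonuniqueness for suitably chosen targets is known for other semilinear tracking problems \cite{Pig20,ChH20}. Here the target is prescribed, and we vary $\kappa$ instead. The mechanism is that a small release is harvested before it has any effect.

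\begin{prop}\label{Prop_two}
There are data in the rescue setting, with $d=1$ and $y_0$ smooth and strictly positive, for which \eqref{P} has two distinct optimal controls.
\end{prop}

\begin{proof}
Take $\Omega=\Lambda=(0,1)$, $K=1$, $C_1=2$, $m=\nu=\delta=1$, $\delta'=0$ and $p=1$. Then $\underline\phi=1$, $\delta_1=\delta_2=\frac14$, and the controls depend only on $t$. Let $s>0$ be small and let $\epsilon=s^4$. Choose a smooth $y_0\ge\epsilon$, equal to $\epsilon$ near $\partial\Omega$, with $\max y_0=1$ and $\|y_0-\epsilon\|\le\epsilon$. Then choose $D$ with $D\|y_0''\|_\infty\le1$.

By comparison, $y_0-2t\le y(t;0)\le1-\frac34t$ as long as $1-\frac34t\ge\epsilon$. Hence the extinction time satisfies $\frac14\le T\le\frac43$. Write
\[
J(u)=\frac T2-B(u)+\frac\kappa2\|u\|_Q^2,\qquad B(u)=\int_Qy(u)\Big(1-\frac{y(u)}2\Big).
\]
We have $B(0)\ge0$. For the constant control $2$, comparison gives $y\le\frac53$ on $Q$, and $y\ge t$ for $t\le\frac14$. Thus $B(2)\ge\frac16\int_0^{1/4}t\dd t=\frac1{192}$.

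Now let $\|u\|_Q\le s$. Let $Y$ be the spatially constant solution with control $u$ and $Y(0)=\epsilon$, and put $Z=\max(Y-\epsilon,0)$. Almost everywhere,
\[
Z'\le\big(u-\tfrac34\big)\chi_{\{Z>0\}}\le u^2-\tfrac12\chi_{\{Z>0\}} .
\]
Hence $Z\le s^2$ and $|\{Z>0\}|\le2s^2$, so $\int_0^TY\le\epsilon T+2s^4$. By \eqref{Eq_onesided} below, $\|y(t;u)-Y(t)\|\le e^{2t}\epsilon$. Therefore $B(u)\le\int_Qy(u)\le C_0s^4$, with $C_0$ an absolute constant.

If such a $u$ is optimal, comparing it with the controls $2$ and $0$ gives
\[
\tfrac1{192}-3\kappa\le C_0s^4,\qquad \kappa\|u\|_Q^2\le2C_0s^4 .
\]
Fix $s$ so small that these inequalities imply $\kappa\ge\frac1{600}$ and $\|u\|_Q^2\le1200\,C_0s^4<s^2$. Then, whatever $\kappa$ is, no optimal control has norm $s$.

Let $I_-$ (resp.\ $I_+$) be the set of $\kappa>0$ for which some optimal control has norm at most $s$ (resp.\ at least $s$). These sets cover $(0,\infty)$. We have just seen that $I_+\supset(0,\frac1{600})$. The set $I_-$ contains all large $\kappa$, since optimal controls satisfy $\kappa\|u\|_Q^2\le2J(0)\le T$.

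Both sets are closed in $(0,\infty)$. Indeed, optimal controls for $\kappa_n\to\kappa>0$ form a minimizing sequence for $\kappa$, so a subsequence converges weakly to an optimal control. The tracking terms converge by \eqref{Eq_weak} below, and hence so do the norms. By connectedness some $\kappa$ lies in $I_-\cap I_+$. For this $\kappa$, one optimal control has norm less than $s$ and another has norm greater than $s$.
\end{proof}

\subsection{Convergence may fail in dimensions five and higher}
We combine the energy identity behind Levine's blow-up criterion \cite{Lev73} with the focusing of radial eigenfunction expansions at the center of a ball; cf.\ \cite{Pin94}.

\begin{prop}\label{Prop_dim}
Let $\Omega=\Lambda$ be the unit ball of $\R^d$ with $d\ge5$, let $D=1$, and let $\mu=m$. There are $\nu\in L^\infty(\Omega)$ and $y_0\in L^2(\Omega)$, both bounded below by $1$, such that \eqref{Eq_conv} fails for all $m$, $\delta$, $\rho_\epsilon$ and $T>0$. If $d\ge8$, one can take $\nu=1$ and $y_0\in C(\overline\Omega)$.
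\end{prop}

\begin{proof}
Let $\beta=\frac d2-1$ and $\Phi(s)=\Gamma(\beta+1)(2/s)^\beta\mathsf J_\beta(s)$, where $\mathsf J_\beta$ is the Bessel function. Thus $\Phi(|x|)$ is the mean of $e^{ix\cdot\omega}$ over $|\omega|=1$. The radial Neumann eigenfunctions are $\Phi_n(x)=\Phi(k_n|x|)$, where $0=k_0<k_1<\cdots$ are the zeros of $\Phi'$. The classical asymptotics of Bessel functions \cite[Chaps.~VII, XV]{Wat44} give, with some $c_d>0$,
\begin{equation}\label{Eq_Bessel}
k_{n+1}-k_n\to\pi,\qquad\|\Phi_n\|^{-2}\sim c_dk_n^{d-1},\qquad
\Phi^{(j)}(s)=O\big((1+s)^{-\frac{d-1}2}\big)\ \text{ for each }j .
\end{equation}
Let $P_n$ be the projector $\Pi_N$ that retains exactly the eigenvalues not exceeding $k_n^2-m$. Let $S$ be an infinite set of integers, with $\min S$ large, such that $k_l\ge k_n^d$ whenever $l>n$ both lie in $S$. Below, $n\to\infty$ in $S$, and $C$ denotes constants independent of $n$.

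\medskip
{\bf Step 1: Reduction to the initial energy.} For $u=0$, the system \eqref{Eq_Gal} is the gradient flow on $\cH_N$ of
\[
E(v)=\int_\Omega\Big(\frac12|\nabla v|^2-\frac m2v^2+\frac\nu3v^3+\delta\int_0^v\rho_\epsilon\Big)\dd x .
\]
Since $E$ decreases along the flow and $0\le\rho_\epsilon\le1$, testing \eqref{Eq_Gal} with $y_N$ gives
\[
\frac12\ddt\|y_N\|^2\ge-3E(y_N)-C(1+\|y_N\|^2)\ge-3E(\Pi_Ny_0)-C(1+\|y_N\|^2).
\]
If \eqref{Eq_conv} held, the $y_N$ would be bounded in $C([0,T];\cH)$ for large $N$. Integration over $[0,T]$ would then bound $E(\Pi_Ny_0)$ from below. It therefore suffices to arrange that $P_ny_0=b_n+w_n$ with
\begin{equation}\label{Eq_goal}
\|b_n\|_\infty\le Ck_n^{1/2},\qquad\|w_n\|\le C,\qquad k_n^{-2}\int_\Omega\nu w_n^3\to-\infty .
\end{equation}
Indeed, $\|\nabla P_ny_0\|\le k_n\|y_0\|$ and $|(b+w)^3-w^3|\le C(|b|^3+|b|w^2)$. So \eqref{Eq_goal} yields $E(P_ny_0)\le Ck_n^2+\frac13\int_\Omega\nu w_n^3\to-\infty$.

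\medskip
{\bf Step 2: Square-integrable data for $d\ge5$.} The Neumann heat kernel with pole at the origin, at time $k_n^{-2}$, is the positive function
\[
f_n=\sum_{j\ge0}e^{-k_j^2/k_n^2}\,\|\Phi_j\|^{-2}\,\Phi_j .
\]
By \eqref{Eq_Bessel}, $\|f_n\|\le Ck_n^{d/2}$ and $\|P_nf_l\|_\infty\le C\min(k_n,k_l)^d$. Set $g_n(x)=k_n^{-d}(P_nf_n)(x/k_n)$ for $|x|<k_n$, and $g_n=0$ elsewhere. Bounding the sum termwise by \eqref{Eq_Bessel} gives $|g_n(x)|\le C(1+|x|)^{-(d-1)/2}$, and this majorant lies in $L^3(\R^d)$. Viewing it as a Riemann sum gives
\[
g_n(x)\to g(x)=\frac{c_d}\pi\int_0^1e^{-s^2}\Phi(s|x|)\,s^{d-1}\dd s .
\]
The Fourier transform $\widehat g$ is a positive multiple of $e^{-|\xi|^2}\chi_{\{|\xi|\le1\}}$. Since $\widehat g$ is bounded, $\int g(x)e^{-a|x|^2}\dd x$ stays bounded as $a\downarrow0$. If $g$ were nonnegative, it would thus be integrable and $\widehat g$ would be continuous, which is false. So $g<0$ on some closed ball $\mathfrak B$ not containing $0$.

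Choose $\Theta>0$ with $\int_{\R^d}g^3+\Theta\int_{\mathfrak B}g^3<0$. Let $\nu=1+\Theta$ on $\bigcup_{l\in S}k_l^{-1}\mathfrak B$, and $\nu=1$ elsewhere. By the sparseness of $S$, we have $\nu(x/k_n)\to1+\Theta\chi_{\mathfrak B}(x)$ for $x\ne0$. Dominated convergence then gives
\[
k_n^{-2d}\int_\Omega\nu\,(P_nf_n)^3\to\int_{\R^d}g^3+\Theta\int_{\mathfrak B}g^3<0 .
\]
Take $\alpha_l=k_l^{-d/2-1/7}$, $y_0=1+\sum_{l\in S}\alpha_lf_l\in L^2(\Omega)$, and $w_n=\alpha_nP_nf_n$. Then $\|w_n\|\le C$, and $\int_\Omega\nu w_n^3$ is asymptotic to a negative multiple of $k_n^{d/2-3/7}$, where $\frac d2-\frac37>2$. Finally,
\[
\|b_n\|_\infty\le1+C\sum_{l\in S,\,l<n}k_l^{d/2}+Ck_n^d\sum_{l\in S,\,l>n}k_l^{-d/2}\le Ck_n^{1/2},
\]
and \eqref{Eq_goal} holds.

\medskip
{\bf Step 3: Continuous data for $d\ge8$.} Let $\nu=1$. Interpolate $k\mapsto\Phi(k|x|)$ at $k_{n+1},\dots,k_{n+d}$ by a polynomial of degree less than $d$, and let $h_n(x)$ be the interpolation error at $k_n$. Then $h_n-\Phi_n\in\operatorname{span}\{\Phi_{n+1},\dots,\Phi_{n+d}\}$. The Lagrange remainder formula and \eqref{Eq_Bessel} give
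\[
|h_n(x)|\le C|x|^d(1+k_n|x|)^{-\frac{d-1}2}\le Ck_n^{-\frac{d-1}2},\qquad |x|\le1 .
\]
Take $\alpha_l=k_l^{(d-1)/2-1/7}$ and $y_0=2-\sum_{l\in S}\alpha_lh_l$. As $\min S$ is large, $\sum_{l\in S}\alpha_l\|h_l\|_\infty\le1$ and the gaps of $S$ exceed $d$. Hence $y_0$ is continuous, $y_0\ge1$, and $P_ny_0=b_n+w_n$ with $1\le b_n\le3$ and $w_n=-\alpha_n\Phi_n$. Moreover $\|w_n\|\le C$, and
\[
\int_\Omega w_n^3\sim-k_n^{\frac{d-3}2-\frac37}\int_{\R^d}\Phi(|x|)^3\dd x .
\]
The exponent exceeds $2$. The last integral converges absolutely, and it is positive by Sonine's formula \cite[\S13.46]{Wat44}
\[
\int_0^\infty\mathsf J_\beta(s)^3s^{1-\beta}\dd s=\frac{2^{\beta-1}(\sqrt3/4)^{2\beta-1}}{\sqrt\pi\,\Gamma(\beta+\frac12)} .
\]
Thus \eqref{Eq_goal} holds again.
\end{proof}

\appendix

\section{Galerkin approximations in Hilbert spaces: A negative-norm estimate}\label{App_A}

In a real Hilbert space $\cH$, consider an evolution equation and its Galerkin approximation,
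\begin{align}
y'+Ay&=F(y)+u,\label{Eq_abs}\\
y_N'+Ay_N&=\Pi_N\big(F(y_N)+u\big),\qquad y_N(0)=\Pi_Ny(0),\label{Eq_absN}
\end{align}
under the following assumptions.
\begin{itemize}
\item[{\bf (H1)}] {\it The operator $A$ is self-adjoint and has an orthonormal basis of eigenvectors $e_j$, with eigenvalues $0<a_1\le a_2\le\cdots$.}
\end{itemize}
As before, $\Pi_N$ projects onto $\cH_N=\operatorname{span}\{e_1,\dots,e_N\}$. The space $V=D(A^{1/2})$ and its dual $V'$ carry the norms $\|v\|_V=\|A^{1/2}v\|$ and $\|v\|_{V'}=\|A^{-1/2}v\|$.
\begin{itemize}
\item[{\bf (H2)}] {\it The map $F\colon V\to V'$ satisfies, for some $L>0$ and all $v,w\in V$,}
\[
\|F(v)-F(w)\|_{V'}\le L\big(1+\|v+w\|_V\big)\|v-w\| .
\]
\end{itemize}

\begin{lem}\label{Lem_key}
Assume {\bf (H1)} and {\bf (H2)}. Let $u\in L^2(0,T;\cH)$, and let $y\in C([0,T];\cH)$ solve \eqref{Eq_abs} in $V'$, with $\|y\|_{L^2(0,T;V)}\le M$. Set
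\[
r=\Pi_N^\perp y,\qquad\gamma=\exp\big(L^2(\sqrt T+1+2M)^2\big).
\]
If $\gamma\int_0^T\|r\|_V^2<1$, then $y_N$ exists on $[0,T]$, and
\begin{align}
\int_0^T\|y_N-y\|^2&\le(1+\gamma)\int_0^T\|r\|^2,\label{Eq_L2}\\
\|y_N(t)-y(t)\|^2&\le\|r(t)\|^2+\gamma\int_0^T\|r\|_V^2,\qquad t\in[0,T].\label{Eq_sup}
\end{align}
\end{lem}

\begin{proof}
By {\bf (H2)}, the map $\Pi_NF$ is locally Lipschitz on $\cH_N$, so \eqref{Eq_absN} has a unique maximal solution. On its interval of existence, $\theta=y_N-\Pi_Ny$ satisfies
\[
\theta'+A\theta=\Pi_N\big(F(y_N)-F(y)\big),\qquad\theta(0)=0 .
\]
Note that $\|y_N-y\|^2=\|\theta\|^2+\|r\|^2$ and $\|y_N+y\|_V\le\|\theta\|_V+2\|y\|_V$. Take the inner product with $A^{-1}\theta\in\cH_N$, whose $V$-norm is $\|\theta\|_{V'}$. With $b=L(1+\|\theta\|_V+2\|y\|_V)$, assumption {\bf (H2)} gives
\[
\ddt\|\theta\|_{V'}^2+2\|\theta\|^2\le2b\,\|y_N-y\|\,\|\theta\|_{V'}
\le\|\theta\|^2+\|r\|^2+b^2\|\theta\|_{V'}^2 .
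\]
As long as $\int_0^t\|\theta\|_V^2\le1$, we have $\exp\int_0^tb^2\le\gamma$, and Gronwall's lemma yields
\begin{equation}\label{Eq_low}
\|\theta(t)\|_{V'}^2+\int_0^t\|\theta\|^2\le\gamma\int_0^T\|r\|^2 .
\end{equation}
Now multiply by $a_N$. Since $\theta$ involves only eigenvalues $a_j\le a_N$, and $r$ only eigenvalues $a_j\ge a_N$, we obtain
\begin{equation}\label{Eq_high}
\|\theta(t)\|^2+\int_0^t\|\theta\|_V^2\le\gamma\int_0^T\|r\|_V^2<1 .
\end{equation}
Hence the continuous function $t\mapsto\int_0^t\|\theta\|_V^2$ never reaches $1$, and \eqref{Eq_low}--\eqref{Eq_high} hold on the whole interval of existence. In particular $y_N$ stays bounded, so it exists on $[0,T]$. Adding the contribution of $r$ to \eqref{Eq_low} and \eqref{Eq_high} gives \eqref{Eq_L2} and \eqref{Eq_sup}.
\end{proof}

\section{Application to the KPPH equation: Proof of the main theorem}\label{App_B}

Throughout, $d\le4$ and $0\le y_0\in\cH=L^2(\Omega)$.

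\medskip
{\bf Step 1: Functional setting.} Let $c=1+\|\mu\|_\infty$. Equations \eqref{Eq_KPPH} and \eqref{Eq_Gal} take the forms \eqref{Eq_abs} and \eqref{Eq_absN} with
\[
A=-D\nabla^2-\mu+c\quad\text{(Neumann conditions)},\qquad F(v)=cv-\nu v^2-\delta\rho_\epsilon(v).
\]
Assumption {\bf (H1)} holds with $a_j=\lambda_j+c\ge1$ and $V=H^1(\Omega)$. Assumption {\bf (H2)} follows from the Lipschitz continuity of $\rho_\epsilon$, from H\"older's inequality
\[
\Big|\int_\Omega\nu\,(v^2-w^2)\,\psi\dd x\Big|\le\|\nu\|_\infty\|v+w\|_{L^4}\|v-w\|\,\|\psi\|_{L^4},
\]
and from the embedding $V\subset L^4(\Omega)$. This embedding is our only use of $d\le4$. Since $s^2$ and $\rho_\epsilon(s)$ are nondecreasing for $s\ge0$, we also have
\begin{equation}\label{Eq_onesided}
\langle F(v)-F(w),v-w\rangle\le c\|v-w\|^2\qquad\text{for nonnegative }v,w\in V .
\end{equation}

We recall why $y(u)$ is well defined. Let $\Psi\colon\cH\to[0,\infty]$ be convex and lower semicontinuous with dense domain, let $f\colon\cH\to\cH$ be Lipschitz, and let $u\in L^2(0,T;\cH)$. Then $y'+\partial\Psi(y)\ni f(y)+u$, $y(0)=y_0$, has a strong solution $y\in C([0,T];\cH)$ with $\Psi(y)\in L^1(0,T)$; see \cite[Chap.~III]{Bre73}. Taking $\Psi(v)=\frac12\|v\|_V^2+\frac13\int_\Omega\nu|v|^3$ and $f(v)=cv-\delta\rho_\epsilon(v)$, we get a solution $y\in X$, with $y'\in L^2(0,T;V')$, of \eqref{Eq_KPPH} with $y|y|$ in place of $y^2$. For $u\ge0$, testing with $y^-=\min(y,0)$ gives $\ddt\|y^-\|^2\le2c\|y^-\|^2$. Thus $y\ge0$, and $y$ solves \eqref{Eq_KPPH}. Uniqueness follows from \eqref{Eq_onesided}.

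\medskip
{\bf Step 2: Compactness of the controlled solutions.} We claim that
\begin{equation}\label{Eq_weak}
u_n\rightharpoonup u\ \text{ in }\Uad\quad\Longrightarrow\quad y(u_n)\to y(u)\ \text{ in }X .
\end{equation}
Testing \eqref{Eq_abs} with $y$, and using \eqref{Eq_onesided} with $w=0$, shows that $\mathcal Y=\{y(u):u\in\Uad\}$ is bounded in $X$. By {\bf (H2)} with $w=0$, the time derivatives are bounded in $L^2(0,T;V')$. As $V\subset\cH$ is compact, these two bounds make $\mathcal Y$ relatively compact in $L^2(Q)$, by the Aubin-Lions lemma \cite[Chap.~1, Thm.~5.1]{Lio69}.

For $z_n=y(u_n)-y(u)$, inequality \eqref{Eq_onesided} gives
\[
\frac12e^{-2ct}\|z_n(t)\|^2+\int_0^te^{-2cs}\|z_n\|_V^2\dd s\le\int_0^te^{-2cs}\langle u_n-u,z_n\rangle\dd s .
\]
As $n$ and $t$ vary, the functions $s\mapsto\chi_{[0,t]}(s)e^{-2cs}z_n(s)$ stay in a compact subset of $L^2(Q)$. Since $u_n-u\rightharpoonup0$, the right-hand side tends to zero uniformly in $t$. This proves \eqref{Eq_weak}.

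Because $\Uad$ is weakly sequentially compact, $\mathcal Y$ is compact in $X$. Also, $J$ is weakly sequentially lower semicontinuous, so \eqref{P} has an optimal control.

\medskip
{\bf Step 3: Convergence of the Galerkin solutions.} The operators $\Pi_N^\perp$ are uniformly bounded on $X$ and tend to zero pointwise. They therefore tend to zero uniformly on the compact set $\mathcal Y$:
\begin{equation}\label{Eq_tail}
\sup_{u\in\Uad}\|\Pi_N^\perp y(u)\|_X\xrightarrow{N\to\infty}0 .
\end{equation}
Hence there is $N_0$ such that Lemma~\ref{Lem_key} applies, with the same $\gamma$, to all $N\ge N_0$ and all $u\in\Uad$. Thus $y_N(u)$ exists on $[0,T]$, and \eqref{Eq_conv} follows from \eqref{Eq_sup} and \eqref{Eq_tail}.

For fixed $N\ge N_0$, the functions $y_N(u)$ are uniformly bounded in $\cH_N$, hence uniformly Lipschitz in time. By the Arzel\`a-Ascoli theorem and the integral form of \eqref{Eq_Gal}, $u_n\rightharpoonup u$ implies $y_N(u_n)\to y_N(u)$ uniformly. So \eqref{PN} has an optimal control as well.

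\medskip
{\bf Step 4: Error estimates for the optimal controls.} For $N\ge N_0$ and $u\in\Uad$, all the $y(u)$ and $y_N(u)$ lie in one ball of $L^2(Q)$ centered at $p$, of radius $\ell$ say. On this ball $G(z)=\frac12\|z-p\|_Q^2$ is $\ell$-Lipschitz. By \eqref{Eq_L2},
\[
|J_N(u)-J(u)|\le\ell\sqrt{1+\gamma}\;\|\Pi_N^\perp y(u)\|_Q .
\]
Let $u^1=u^*$ and $u^2=u_N^*$. Since $J_N(u^2)\le J_N(u^1)$, we deduce
\begin{equation}\label{Eq_gap}
J(u^2)-J(u^1)\le\ell\sqrt{1+\gamma}\,\sum_{j=1}^2\|\Pi_N^\perp y(u^j)\|_Q .
\end{equation}
The midpoint $v=\frac12(u^1+u^2)$ is admissible, so $J(v)\ge J(u^1)$. By the parallelogram law,
\begin{align*}
\frac\kappa4\|u^1-u^2\|_Q^2
&=\sum_{j=1}^2\big[J(u^j)-J(v)\big]+\sum_{j=1}^2\big[G(y(v))-G(y(u^j))\big]\\
&\le J(u^2)-J(u^1)+\ell\sum_{j=1}^2\|y(u^j)-y(v)\|_Q .
\end{align*}
Together with \eqref{Eq_gap}, this proves \eqref{Eq_est} with $C[\sqrt T+T]=4\ell(1+\sqrt{1+\gamma})/\kappa$.

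By \eqref{Eq_gap} and \eqref{Eq_tail}, $(u_N^*)$ is a minimizing sequence for $J$. Every subsequence therefore has a further subsequence converging weakly to an optimal control $u^*$. Along it, $\frac12(u^*+u_N^*)\rightharpoonup u^*$ too, and \eqref{Eq_eps0} follows from \eqref{Eq_weak} and \eqref{Eq_tail}. If the optimal control is unique, then \eqref{Eq_eps0} holds for the whole sequence. This proves $(i)$.

Finally, if \eqref{Eq_growth} holds and $u_N^*\in\mathcal W$, the left-hand side of \eqref{Eq_gap} is at least $\sigma\|u^*-u_N^*\|_Q^2$, which gives the estimate in $(ii)$. If $u^*$ is unique, then $u_N^*\to u^*$ in $L^2(Q)$ by \eqref{Eq_est} and $(i)$, so $u_N^*\in\mathcal W$ for large $N$. Theorem~\ref{Thm_main} is proved.\qed

\end{document}
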